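# Proximal Subspace Updates for Tucker Decomposition: Complexity Dichotomy with Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal alternating minimization for Tucker models updates an $r$-dimensional subspace by maximizing a trace minus $\rho$ times a proximal term. With the squared distance between projectors, as in the tenPAM algorithm for background/foreground separation, this update is an eigenvalue problem. This paper studies all terms $\sum_i\varphi(\sin^2\theta_i)$, where the $\theta_i$ are the principal angles to the previous subspace and $\varphi$ is continuous, nondecreasing and zero at zero. Let $\tau_*$ be the infimum of the eigenvalue spreads of the data matrix at which the update for *lines in the plane*, with $\rho=1$, can have two solutions. If the spread is at most $(1-\varepsilon)\rho\tau_*$ and $\tau_*>0$, then the update has a unique solution in every dimension. A new algorithm, built from matrix decompositions and univariate minimizations, converges to it at the rate $1-\varepsilon^3/9$. If $\varphi$ is also real-analytic on $(0,1)$ and not linear, then for every $\tau>\tau_*$ it is NP-hard to approximate the optimal value within a constant multiple of $\rho r$ on instances of spread at most $\tau\rho$. Hence, unless P = NP, the multiples of the projector term are the only members of this analytic class that are tractable for every $\rho$. For the squared Euclidean and geodesic distances, $\tau_*=1$.

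**Keywords:** Tucker Decomposition, Proximal Alternating Minimization, Grassmann Manifold, Global Convergence, Computational Threshold.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\Psi$, $\operatorname{spr}(\Psi)$ | The symmetric data matrix and its spread $\lambda_{\max}-\lambda_{\min}$ |
| $P_0$, $P$ | The rank-$r$ orthogonal projectors onto the previous and new subspaces |
| $\rho$, $\varphi$, $\Phi$ | The weight, profile and value of the proximal term |
| $F_\Psi$ | The objective of the update |
| $h_z$, $f(z)$ | The planar objective and the negative of its minimum |
| $\tau_*=2\kappa_*$ | The planar uniqueness threshold |

## 1 Introduction

Low-rank Tucker models are a common description of the background of a video with missing pixels. They are fitted one factor at a time, and a proximal term is added to each update to stabilize the iteration (Attouch et al., 2010). The update of a factor $U\in\mathbb R^{n\times r}$ has the form

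$$\max_{U^\top U=I}\ \operatorname{Tr}(U^\top\Psi U)-\rho\,\Phi(U).\tag{1}$$

Here $\Psi$ is a Gram matrix formed from the data and the other factors, and $\Phi$ penalizes the distance to the previous factor $U_0$.

The algorithmic novelty of the tenPAM method of Shen et al. (2022) lies in the choice $\Phi(U)=\|UU^\top-U_0U_0^\top\|_F^2$. It turns (1) into an eigenvalue problem, even for their small weight $\rho=0.001$. Their analysis needs a global solution of every update. They remark, without proof, that the usual term $\|U-U_0\|_F^2$ would make such a solution very hard to find. This raises the question of which proximal terms can be used at all, and with which weights.

This paper answers the question for terms that are sums over the principal angles, under the regularity assumptions below. The answer can be read from the case $n=2$, $r=1$. Let $\Phi=\sum_i\varphi(\sin^2\theta_i)$ with $\varphi$ continuous, nondecreasing and $\varphi(0)=0$. Let $\tau_*$ be the value of $\operatorname{spr}(\Psi)/\rho$ at which uniqueness first fails in that planar case. The contributions are as follows:

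- **Below $\tau_*$, planar uniqueness gives global solvability in every dimension.** A new algorithm converges linearly to the unique solution of (1), at a rate independent of $n$ and $r$. Neither convexity nor differentiability of $\varphi$ is needed (Theorem 8).
- **Above $\tau_*$, the update is NP-hard to approximate**, provided $\varphi$ is real-analytic on $(0,1)$ and not linear (Theorem 12).
- **The tenPAM term is the only exception in this analytic class**, up to scaling and unless P = NP (Corollary 13). For the squared Euclidean and geodesic distances, the transition occurs exactly at $\rho=\operatorname{spr}(\Psi)$ (Section 6).

Section 2 reviews notation and earlier work. Section 3 presents the model and the algorithm. Convergence is analyzed in Section 4 and hardness in Section 5. Section 6 computes the thresholds of standard terms, and Section 7 concludes.

## 2 Notation and Research Background

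Section 2.1 collects the matrix facts used later. Section 2.2 reviews related work, and Section 2.3 states what it leaves open.

### 2.1 Notation and Matrix Basics

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Write $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, $[A,B]=AB-BA$, $e(\omega)=(\cos\omega,\sin\omega)$ and $e'(\omega)=(-\sin\omega,\cos\omega)$. Besides the operator monotonicity of the square root, two standard facts are used.

*CS decomposition.* Let $n=2r$ and $P_0=\operatorname{diag}(I_r,0)$. The range of any rank-$r$ projector has an orthonormal basis $(\cos\theta_j\,u_j;\ \sin\theta_j\,w_j)$, $j\le r$. Here $\{u_j\}$ and $\{w_j\}$ are orthonormal bases of $\mathbb R^r$, and $\theta_j\in[0,\pi/2]$ are the principal angles.

*Klein's expansion.* If symmetric matrices $A,A'$ have eigenpairs $(a_i,v_i)$ and $(a'_j,v'_j)$, then

$$\operatorname{Tr}\big(g_1(A)g_2(A')\big)=\sum_{i,j}(v_i^\top v_j')^2g_1(a_i)g_2(a_j').$$

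Scalar inequalities between sums of such products therefore pass to traces. In particular, $\|g(A)-g(A')\|_F\le L\|A-A'\|_F$ if $g$ is $L$-Lipschitz.

### 2.2 Related Work

#### 2.2.1 Proximal Methods with Orthogonality Constraints

The proximal point method with geodesic distance is due to Ferreira and Oliveira (2002). Chen et al. (2020) note that its subproblem can be as difficult as the original problem. The projector term has an older counterpart in the level-shifting method of quantum chemistry (Saunders and Hillier, 1973; Cancès and Le Bris, 2000).

#### 2.2.2 The Unbalanced Procrustes Problem

With the Euclidean term, (1) is an unbalanced Procrustes problem whose linear coefficient is a multiple of a matrix with orthonormal columns. Eldén and Park (1999) and Zhang et al. (2007) give multiplier conditions for global optimality. Chen et al. (2024) obtain a tractable regime by comparing the linear coefficient with an eigenvalue spread.

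#### 2.2.3 Hardness of Manifold Optimization

General quadratic programs over the Grassmann and Stiefel manifolds are NP-hard (Lai et al., 2024, 2025). Closest to this paper, Shu (2026) proves that the unbalanced Procrustes problem is NP-hard. The preprint arXiv:2612.06647 proves NP-hardness of orthogonal trace minimization with a linear term.

### 2.3 Research Gap Identification

These results concern quadratic objectives. To my knowledge, none of them locates the weight at which (1) becomes hard, treats the geodesic term, or shows that the projector term is special. The classification below has the same form as the one for the hard-core model, where a uniqueness threshold on trees governs the complexity on general graphs (Weitz, 2006; Sly, 2010). The proofs are unrelated to those. Ideas borrowed from elsewhere are credited where they are used.

## 3 Proposed Method

Section 3.1 defines the threshold and identifies a family of updates that can be solved exactly. Section 3.2 uses this family to majorize a general update.

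### 3.1 Proposed Model

Call $\varphi:[0,1]\to\mathbb R$ *admissible* if it is continuous and nondecreasing with $\varphi(0)=0$. For such $\varphi$, write (1) as

$$\min_{P}\ F_\Psi(P):=-\langle\Psi,P\rangle+\rho\,\Phi(P),\qquad \Phi(P)=\sum_{i=1}^r\varphi(\sin^2\theta_i),\tag{2}$$

where $P$ ranges over the rank-$r$ orthogonal projectors on $\mathbb R^n$ and the $\theta_i$ are its principal angles to $P_0$. By the CS decomposition, sums of this form are the only penalties that are orthogonally invariant, additive over orthogonal direct sums and zero at $P_0$. Dividing by $\rho$, **all proofs take $\rho=1$**. Adding a multiple of $I$ to $\Psi$ changes the objective only by a constant.

In the plane, take $P_0=\operatorname{diag}(1,0)$. Up to a multiple of $I$, the data matrix is

$$M(z)=\begin{pmatrix}x&y\\y&-x\end{pmatrix},\qquad z=(x,y),\qquad \operatorname{spr}(M(z))=2|z|.$$

The line at angle $\omega/2$, where $\omega\in\mathbb R/2\pi\mathbb Z$, has objective value

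$$h_z(\omega)=\varphi\big(\sin^2(\omega/2)\big)-z\cdot e(\omega).$$

The function $f(z)=-\min_\omega h_z(\omega)$ is convex. Since $h_z(-\omega)-h_z(\omega)=2y\sin\omega$, all minimizers lie in $[0,\pi]$ when $y>0$, and at least one does when $y=0$. On $[0,\pi]$, with $s=\sin^2(\omega/2)$,

$$h_z=\varphi(s)+2xs-2y\sqrt{s(1-s)}-x.\tag{3}$$

**Definition 1 (Planar uniqueness threshold).** Let $\kappa_*=\inf\{|z|: h_z\text{ has more than one minimizer}\}$ and $\tau_*=2\kappa_*$.

At $z=(-\varphi(1)/2,0)$, the function $h_z$ is even and $h_z(0)=h_z(\pi)$, so its minimizer is not unique. Hence $\tau_*\le\varphi(1)$. By compactness, the minimizer depends continuously on $z$ wherever it is unique.

The first proposition allows the ratio $r/n$ to be changed freely.

**Proposition 2.** *Let the eigenvalues of $\Psi$ lie in $[\lambda_-,\lambda_+]$. Replace $(\Psi,P_0)$ by $(\Psi\oplus\lambda_+,P_0\oplus1)$, or by $(\Psi\oplus\lambda_-,P_0\oplus0)$. The optimal value changes by $-\lambda_+$ or by $0$, respectively. Every feasible point of the enlarged problem yields one of the original problem with no larger optimality gap.*

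*Proof.* In the first case, $P\oplus1$ has value $F_\Psi(P)-\lambda_+$. Conversely, the range of a feasible projector of rank $r+1$ contains an $r$-dimensional subspace orthogonal to the new coordinate. Let $P$ project onto this subspace. Passing to $P\oplus 1$ does not decrease the trace term, because $\lambda_+$ is a largest eigenvalue. By interlacing of singular values, it does not decrease any of the ordered cosines of the principal angles, so $\Phi$ does not increase.

The second case follows from the first by the substitution $(\Psi,P_0,P)\mapsto(-\Psi,I-P_0,I-P)$, which preserves the nonzero principal angles. ∎

From now on, $n=2r$ and $P_0=\operatorname{diag}(I_r,0)$. The next proposition drives both the algorithm and the hardness proof. Its second part is analogous to the reduction of spectral problems to eigenvalues (Lewis, 1996).

**Proposition 3.** *(i) Let $\Psi=\begin{pmatrix}X&Y\\Y&-X\end{pmatrix}$ with $X,Y$ symmetric and $Y\succeq0$. Put $z(u)=(u^\top Xu,u^\top Yu)$. Then*

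$$\min_PF_\Psi(P)=-\max_{\{u_j\}}\sum_{j=1}^rf(z(u_j)),\tag{4}$$

*where the maximum is over the orthonormal bases of $\mathbb R^r$.*

*(ii) Suppose that, in some orthonormal basis, $P_0=\bigoplus_i\operatorname{diag}(1,0)$ and $\Psi=\bigoplus_iM(z_i)$. If $\omega_i$ minimizes $h_{z_i}$ for each $i$, then the direct sum of the lines at angles $\omega_i/2$ minimizes $F_\Psi$.*

*Proof.* (i) By the CS decomposition,

$$\langle\Psi,P\rangle=\sum_j\big(\cos^2\theta_j\,u_j^\top Xu_j-\sin^2\theta_j\,w_j^\top Xw_j+\sin2\theta_j\,u_j^\top Yw_j\big).$$

We have $\sum_ju_j^\top Xu_j=\sum_jw_j^\top Xw_j$. Since $Y\succeq0$, also $2u_j^\top Yw_j\le u_j^\top Yu_j+w_j^\top Yw_j$. Therefore

$$F_\Psi(P)\ge\frac12\sum_j\big(h_{z(u_j)}(2\theta_j)+h_{z(w_j)}(2\theta_j)\big).$$

This proves that the left side of (4) is at least the right side. Equality is attained by taking an optimal basis, $w_j=u_j$, and a minimizer $2\theta_j\in[0,\pi]$ of $h_{z(u_j)}$.

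(ii) Reverse the second basis vector of each plane where necessary, so that all $y_i\ge0$. Then (i) applies with $X$ and $Y$ diagonal, and $z(u_j)=\sum_iu_{j,i}^2z_i$. Convexity of $f$ gives $\sum_jf(z(u_j))\le\sum_if(z_i)$. The stated direct sum has value $-\sum_if(z_i)$, so it is optimal. ∎

### 3.2 Planar Majorization Algorithm

For a projector $P$, let $J=2P-I$. For symmetric $A$ and $\kappa>\|A\|$, define

$$T=T_P(A)=\tfrac12(A-JAJ),\qquad \Gamma^\pm_\kappa(P,A)=T\pm J(\kappa^2I-T^2)^{1/2}.$$

The matrix $T$ is the part of $A$ that couples the range of $P$ to its kernel. It anticommutes with $J$, and $\|T\|\le\|A\|$. Hence $\Gamma_\kappa^\pm$ is symmetric and its square is $\kappa^2I$. Its trace is zero, because the two diagonal blocks of $T^2$ have the same spectrum.

Thus $\Gamma^\pm_\kappa=\kappa(2Q-I)$ for a rank-$r$ projector $Q$. The CS decomposition of $Q$ puts this matrix in the form required by Proposition 3(ii), with every $|z_i|=\kappa$.

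> **Algorithm 1 (Planar majorization).**
>
> **Input:** $\Psi$, $P_0$, $\varphi$ and $\varepsilon\in(0,1]$, with $\tau_*>0$ and $\operatorname{spr}(\Psi)\le(1-\varepsilon)\tau_*$.
>
> **Initialization:** Set $\kappa_0=(1-\varepsilon)\kappa_*$ and $\kappa_1=(1-\varepsilon/2)\kappa_*$. Shift $\Psi$ so that $\|\Psi\|\le\kappa_0$. Choose any rank-$r$ projector $P^0$.
>
> **For** $k=0,1,\dots$
> 1. Form $\Gamma_k=\Gamma^+_{\kappa_1}(P^k,\Psi)$.
> 2. Use the CS decomposition to write $\Gamma_k=\bigoplus_iM(z_i)$.
> 3. Find the minimizer $\omega_i$ of each $h_{z_i}$. Let $P^{k+1}$ be the direct sum of the lines at angles $\omega_i/2$.

By Proposition 3(ii), $P^{k+1}$ is a global minimizer of $F_{\Gamma_k}$.

### 3.3 Implementation Details

A general instance is first padded by Proposition 2 until its dimension is twice its rank. This at most doubles the dimension, and the output is mapped back by the same proposition. Each iteration uses a fixed number of matrix products and spectral decompositions, and at most $n$ univariate minimizations. No derivative of $\varphi$ is evaluated. Inexact steps are covered by Remark 9.

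## 4 Convergence Analysis Below the Threshold

The matrix $\Gamma^+$ gives an upper model of $F_\Psi$, and $\Gamma^-$ gives a lower model. The main point is that a minimizer of the upper model also minimizes a lower model. This rests on the following planar fact, which is analogous to the classical theorem that Chebyshev sets are suns (see Klee, 1961).

**Proposition 4.** *Let $|z|<\kappa_*$ and let $\omega$ minimize $h_z$. Then $\omega$ minimizes $h_{z+\lambda e(\omega)}$ for every real $\lambda$ with $|z+\lambda e(\omega)|<\kappa_*$.*

*Proof.* Write $e=e(\omega)$ and $e'=e'(\omega)$. Adding a nonnegative multiple of $e$ to the data preserves the minimality of $\omega$. So the values of $\lambda$ for which $\omega$ is a minimizer form a closed set that is closed upward. If the claim fails, this set has a least element $\lambda_0$, and $z_0=z+\lambda_0e$ satisfies $|z_0|<\kappa_*$.

For small $\eta>0$ and $|\zeta|\le\eta$, let $\omega(\zeta)$ be the unique minimizer at $z(\zeta)=z_0-\eta e+\zeta e'$. It is continuous in $\zeta$, and $|\omega(\zeta)-\omega|<\pi/4$. Hence $\zeta+\eta\tan(\omega(\zeta)-\omega)$ changes sign on $[-\eta,\eta]$. At a zero $\zeta$ of this function,

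$$z_0=z(\zeta)+\frac{\eta}{\cos(\omega(\zeta)-\omega)}\,e(\omega(\zeta)),$$

so $\omega(\zeta)$ minimizes $h_{z_0}$. Uniqueness gives $\omega(\zeta)=\omega$, and then $\zeta=0$. Thus $\omega$ is a minimizer at $z_0-\eta e$, which contradicts the choice of $\lambda_0$. ∎

**Proposition 5.** *Let $\|\Psi\|\le\kappa_0<\kappa$ and $\Gamma^\pm=\Gamma_\kappa^\pm(P,\Psi)$. For every rank-$r$ projector $Q$,*

$$\pm\langle\Psi-\Gamma^\pm,Q-P\rangle\ge(\kappa-\kappa_0)\|Q-P\|_F^2.$$

*Proof.* Write $\Psi=T+A$, where $T=T_P(\Psi)$ and $A$ commutes with $J$. Then

$$T^2+A^2=\tfrac12(\Psi^2+J\Psi^2J)\preceq\kappa_0^2I.$$

The matrix $JA$ is symmetric with square $A^2$. Operator monotonicity gives

$$\pm JA\preceq(\kappa_0^2I-T^2)^{1/2}\preceq(\kappa^2I-T^2)^{1/2}-(\kappa-\kappa_0)I.$$

Hence $\pm(\Gamma^\pm-\Psi)=JE_\pm$, where $E_\pm=(\kappa^2I-T^2)^{1/2}\mp JA$ is symmetric, commutes with $J$, and satisfies $E_\pm\succeq(\kappa-\kappa_0)I$.

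The symmetric part of $J(P-Q)$ is $(P-Q)^2$. So the left side of the claim equals $\operatorname{Tr}(E_\pm(P-Q)^2)$, and the bound follows. ∎

Let $F^*=\min F_\Psi$ and $\Delta_k=\|P^{k+1}-P^k\|_F$.

**Lemma 6 (Sufficient decrease).** $F_\Psi(P^k)-F_\Psi(P^{k+1})\ge\frac12\varepsilon\kappa_*\Delta_k^2$.

*Proof.* The left side equals

$$F_{\Gamma_k}(P^k)-F_{\Gamma_k}(P^{k+1})+\langle\Psi-\Gamma_k,P^{k+1}-P^k\rangle.$$

The first difference is nonnegative. Proposition 5 bounds the last term from below by $(\kappa_1-\kappa_0)\Delta_k^2$. ∎

**Lemma 7 (Global error bound).** $F_\Psi(P^{k+1})-F^*\le4\kappa_*\varepsilon^{-2}\Delta_k^2$.

*Proof.* Put $P=P^{k+1}$ and fix $\kappa\in(\kappa_1,\kappa_*)$. Define

$$\Lambda=\Gamma^-_\kappa(P,\Gamma_k),\qquad\Lambda'=\Gamma^-_\kappa(P,\Psi).$$

In the planes of step 2 we have $J=\bigoplus_iM(e(\omega_i))$. With $t_i=z_i\cdot e'(\omega_i)$, it follows that

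$$\Lambda=\bigoplus_iM(z_i'),\qquad z_i'=t_i\,e'(\omega_i)-\sqrt{\kappa^2-t_i^2}\;e(\omega_i).$$

Here $z_i'-z_i$ is parallel to $e(\omega_i)$, and $|z_i'|=\kappa<\kappa_*$. By Proposition 4, $\omega_i$ minimizes $h_{z_i'}$. By Proposition 3(ii), $P$ minimizes $F_\Lambda$. Together with Proposition 5, this gives, for every $Q$,

$$F_\Psi(Q)-F_\Psi(P)\ge\langle\Lambda-\Psi,Q-P\rangle\ge(\kappa-\kappa_0)\|Q-P\|_F^2-\|\Lambda-\Lambda'\|_F\|Q-P\|_F.\tag{5}$$

It remains to bound $\Lambda-\Lambda'$. Let $A=\Gamma_k-\Psi$. On $[-\kappa_1,\kappa_1]$, the function $\sqrt{\kappa^2-t^2}$ has squared Lipschitz constant $\kappa_1^2/(\kappa^2-\kappa_1^2)$. The two summands in the definition of $\Gamma^-$ occupy complementary blocks. Therefore

$$\|\Lambda-\Lambda'\|_F^2\le\frac{\kappa^2}{\kappa^2-\kappa_1^2}\|T_P(A)\|_F^2.$$

By construction, $A$ commutes with $P^k$, and $\|A\|\le2\kappa_1$. Hence

$$\|T_P(A)\|_F=\|[P,A]\|_F=\|[P-P^k,A]\|_F\le4\kappa_1\Delta_k.$$

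Minimize the right side of (5) over $\|Q-P\|_F$ and let $\kappa\uparrow\kappa_*$. This yields

$$F_\Psi(P)-F^*\le\frac{4\kappa_*^2\kappa_1^2\,\Delta_k^2}{(\kappa_*^2-\kappa_1^2)(\kappa_*-\kappa_0)}\le\frac{4\kappa_*}{\varepsilon^2}\Delta_k^2.\qquad∎$$

**Theorem 8 (Global solution below the threshold).** *Let $\varphi$ be admissible with $\tau_*>0$. Suppose $\operatorname{spr}(\Psi)\le(1-\varepsilon)\rho\tau_*$ for some $\varepsilon\in(0,1]$. Then, for all $n$ and $r$:*

1. *Problem (2) has a unique minimizer $P^*$, and $F_\Psi(Q)-F^*\ge\frac12\varepsilon\rho\tau_*\|Q-P^*\|_F^2$ for every feasible $Q$.*
2. *From any starting point, the iterates of Algorithm 1, applied to $\Psi/\rho$ after padding, satisfy*
$$F_\Psi(P^{k+1})-F^*\le(1-\varepsilon^3/9)\big(F_\Psi(P^k)-F^*\big).$$

*Proof.* Let $g_k=F_\Psi(P^k)-F^*$. Lemmas 6 and 7 give $g_{k+1}\le8\varepsilon^{-3}(g_k-g_{k+1})$, which implies part 2.

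For part 1, start at any minimizer $P^*$. Lemma 6 forces $\Delta_0=0$, so $\Lambda=\Lambda'$. Letting $\kappa\uparrow\kappa_*$ in (5) gives the quadratic growth, and hence uniqueness. Proposition 2 transfers both conclusions to the unpadded problem. ∎

**Remark 9.** With $\rho=1$, suppose a step minimizes $F_{\Gamma_k}$ only to within $\eta$. Part 1, applied to $\Gamma_k$, puts the result within $\sqrt{2\eta/(\varepsilon\kappa_*)}$ of the exact step. So $F_\Psi$ increases by at most $\eta+\sqrt{8n\kappa_*\eta/\varepsilon}$. The contraction holds from every projector, so the accumulated error is at most $9/\varepsilon^3$ times this amount. If $\varphi$ is Hölder continuous and polynomial-time computable, grid search therefore suffices in step 3. Any additive accuracy $\delta$ is then reached in time polynomial in the input size, $1/\varepsilon$ and $1/\delta$.

## 5 Hardness Analysis Above the Threshold

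Section 5.1 constructs a hard problem over orthogonal matrices. Section 5.2 shows that planar uniqueness fails in one of two ways. Section 5.3 embeds the hard problem in each of them. Throughout, $c$, $C$ and the constants in $O(\cdot)$ do not depend on the input.

### 5.1 A Core Problem

Two published results are used.

**(R1)** (Berman and Karpinski, 1999; Alimonti and Kann, 2000.) There is $\gamma>0$ for which the following is NP-hard. Given a graph with $\nu$ vertices and maximum degree three, possibly with parallel edges, and an integer $u\le3\nu/2$, distinguish between two cases: some bipartition leaves at most $u$ edges uncut, or every bipartition leaves at least $u+\gamma\nu$ edges uncut.

**(R2)** (A consequence of Selberg's theorem; see Lubotzky, 1994, Section 4.4.) Let $g_1=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $g_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. There is $c>0$ such that, for every prime $p$, every orthogonal representation $\pi$ of $\mathrm{SL}_2(\mathbb F_p)$ and every vector $v$,

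$$\sum_{j=1}^2\|\pi(g_j)v-v\|^2\ge c\,\|v-v_{\rm av}\|^2,$$

where $v_{\rm av}$ is the average of $v$ over the group.

Applying (R2) to conjugation is the standard way to obtain quantum expanders (Harrow, 2008). The third step below is modeled on second-order perturbation gadgets (Kempe et al., 2006; Bravyi et al., 2008).

**Lemma 10 (Core problem).** *There is a polynomial-time map from instances of (R1) to the following data: a dimension $N=11N_0$, the matrix $D=\operatorname{diag}(1,\dots,11)\otimes I_{N_0}$, a rational symmetric matrix $B$ with $\|B\|\le1$, and a rational number $t=O(N)$. Put*

$$H(W)=\|[D,W]\|_F^2-2\langle B,W\rangle.$$

*In the first case of (R1), some symmetric orthogonal $J$ has $H(J)\le t$. In the second case, every orthogonal $W$ has $H(W)\ge t+cN$.*

*Proof.* We may assume that $\nu$ exceeds any fixed constant.

*Step 1: the labels.* Choose a prime $p\in[2\nu,4\nu]$, and put $d=p+1$ and $N_0=\nu d$. Let $\pi$ be the permutation representation of $\mathrm{SL}_2(\mathbb F_p)$ on the projective line. This action is 2-transitive, so its commutant is spanned by $I$ and $Q=\mathbf 1\mathbf 1^\top/d$.

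For each vertex $v$, form a diagonal $d\times d$ sign matrix $\Sigma_v$. Its diagonal is the $v$-th row of the Sylvester–Hadamard matrix of order $2^{\lfloor\log_2d\rfloor}$, padded with ones. Then $\|\Sigma_v-\Sigma_{v'}\|_F^2\ge d$ for $v\ne v'$.

Split the edges greedily into five matchings. View them as involutive permutation matrices $\sigma_1,\dots,\sigma_5$, with $m$ fixed points in total. Set

$$R_1=I\otimes\pi(g_1),\qquad R_2=I\otimes\pi(g_2),\qquad R_3=\bigoplus_v\Sigma_v,\qquad R_{3+j}=\sigma_j\otimes I\quad(j\le5).$$

Now form a graph on $\{1,\dots,11\}$ whose edges $(a,b)$, $a<b$, carry a label $R_{ab}$ and a weight $w_{ab}$:

- $(9,10)$, $(9,11)$ and $(j,10)$ for $j\le8$ have label $I$ and weight $1$;
- $(j,11)$ for $j\le3$ has label $R_j$ and weight $1$;
- $(j,9)$ for $4\le j\le8$ has label $R_j$ and a small rational weight $w$.

For orthogonal $N_0\times N_0$ matrices $W_1,\dots,W_{11}$, define

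$$E=\sum_{a<b}w_{ab}^2\|W_aR_{ab}+R_{ab}W_b^\top\|_F^2=E_1+w^2E_2,$$

where $E_1$ collects the edges of weight $1$.

For $\chi\in\{\pm1\}^\nu$, the *cut tuple* has $W_a=\operatorname{diag}(\chi)\otimes I$ for $a\le9$, and the negative of this matrix for $a=10,11$. It satisfies $E_1=0$ and $E_2=d(8\,\mathrm{uncut}(\chi)+4m)$. So in the first case of (R1), some cut tuple has $E\le E_0:=w^2d(8u+4m)$.

*Step 2: every tuple with small $E_1$ is close to a cut tuple.* Put $\eta=\sqrt{E_1}$ and $V=W_9$. All distances in this step are Frobenius distances.

The identity edges put $W_1,\dots,W_8$ within $C\eta$ of $V$, and $W_{10},W_{11}$ within $C\eta$ of $-V^\top$. The edges $(j,11)$ then give $\|[V,R_j]\|_F\le C\eta$ for $j\le3$.

By (R2), $V$ is within $C\eta$ of its average under conjugation by $I\otimes\pi$. This average is a contraction of the form $V'\otimes(I-Q)+V''\otimes Q$. Hence $\|V-V'\otimes I\|_F\le C\eta+2\sqrt\nu$. Moreover,

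$$\|[V'\otimes I,R_3]\|_F^2\ge d\sum_{v\ne v'}(V'_{vv'})^2.$$

So $V$ is within $C(\eta+\sqrt\nu)$ of a matrix $\operatorname{diag}(\chi')\otimes I$ with $\chi'\in\mathbb R^\nu$. A nearest orthogonal matrix to a diagonal matrix is given by its signs. Thus the whole tuple is within $C(\eta+\sqrt\nu)$ of a cut tuple.

The function $E_2$ is $C\sqrt{N_0}$-Lipschitz. In the second case of (R1), it follows that

$$E\ge\eta^2+E_0+8\gamma w^2N_0-Cw^2\sqrt{N_0}\,(\eta+\sqrt\nu)\ge E_0+w^2N_0\big(8\gamma-Cw^2-Cd^{-1/2}\big).$$

Fix $w$ small. Then $E\ge E_0+4\gamma w^2N_0$ for every orthogonal tuple.

*Step 3: from tuples to one matrix.* Put $R_{ba}=R_{ab}^\top$ and $w_{ba}=w_{ab}$. For a small rational $\xi>0$, let $B$ have blocks $B_{ab}=\xi w_{ab}|a-b|R_{ab}$ on the edges and zero blocks elsewhere. Define

$$K(W_1,\dots,W_{11})=\frac14\sum_{a\ne b}w_{ab}^2\|R_{ab}-W_aR_{ab}W_b\|_F^2.$$

On orthogonal tuples, $K=K_0-E/2$ with $K_0=2N_0\sum_{a<b}w_{ab}^2$. Since $K$ is convex in each argument separately, its maximum $K^*=O(N)$ over tuples of contractions is attained at an orthogonal tuple.

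Split an orthogonal $W$ as $\bar W+\tilde W$, where $\bar W=\bigoplus_aW_a$ is its block-diagonal part. Taking the inner product of $\bar W=\bar WW^\top W$ with $B$ gives

$$\langle B,\tilde W\rangle+\langle\bar WB\bar W,\tilde W\rangle=\langle B,(I-\bar W\bar W^\top)\tilde W\rangle-\langle B,\bar W\tilde W^\top\tilde W\rangle.$$

The matrix $I-\bar W\bar W^\top$ is positive semidefinite with trace $\|\tilde W\|_F^2$, and $\|\tilde W\|\le2$. So the right side is at most $3\|B\|\,\|\tilde W\|_F^2$ in absolute value. Completing squares blockwise yields

$$H(W)\ge\sum_{a\ne b}\Big((1-3\|B\|)(a-b)^2\|W_{ab}\|_F^2-\langle B_{ab}-W_aB_{ab}W_b,W_{ab}\rangle\Big)\ge-\xi^2K^*-C\xi^3N.\tag{6}$$

Conversely, let $\bar J=\bigoplus_aJ_a$ be a cut tuple. Define

$$Z_{ab}=\frac{B_{ab}-J_aB_{ab}J_b}{2(a-b)^2}\quad(a\ne b),\qquad Z_{aa}=0.$$

Then $Z$ is symmetric, anticommutes with $\bar J$, and has norm $O(\xi)$. So $J=Z+\bar J(I-Z^2)^{1/2}$ is symmetric and orthogonal, and $\|J-\bar J-Z\|=O(\xi^2)$. Direct expansion gives $\|[D,Z]\|_F^2=\langle B,Z\rangle=\xi^2K(\bar J)$. Hence

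$$H(J)\le-\xi^2K(\bar J)+C\xi^3N.\tag{7}$$

Take $t=-\xi^2(K_0-E_0/2)+C\xi^3N$ with $C$ an integer. By Step 1 and (7), the first case gives $H(J)\le t$. By Step 2 and (6), the second case gives $H(W)\ge t+2\gamma w^2\xi^2N_0-2C\xi^3N$. Fixing $\xi$ small completes the proof. ∎

### 5.2 Two Types of Planar Transition

The two minimizers are either on the same side of the reference line or mirror images of each other. The next lemma provides a nondegenerate instance of one of these situations.

**Lemma 11.** *Let $\varphi$ be admissible, real-analytic on $(0,1)$ and not linear. Let $\tau>\tau_*$. Then at least one of the following holds.*

*(A) There are a point $z_0=(x_0,y_0)$ with $y_0>0$ and $2|z_0|<\tau$, an angle $\bar\omega$, and constants $a\in\mathbb R$, $b>0$, $q_+>0$, $q_-\ge0$ such that, uniformly for bounded $\mu,\alpha$ as $\delta\downarrow0$,*

$$f\big(z_0+\delta\mu\,e(\bar\omega)+\delta^2\alpha\,e'(\bar\omega)\big)=f(z_0)+\delta a\mu+\delta^2\max_\pm\,(q_\pm\mu^2\pm b\alpha)+O(\delta^3).\tag{8}$$

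*(B) There is an open interval $\mathcal I\subset(0,1)$ such that every $s'\in\mathcal I$ satisfies $0\le\varphi'(s')<\tau$ and, for some $c(s')>0$,*

$$\varphi(s)-\varphi(s')-\varphi'(s')(s-s')\ge c(s')(s-s')^2\qquad\text{for all }s\in[0,1].\tag{9}$$

*Proof.* *Case 1: $h=h_z$ has several minimizers for some $z$ with $2|z|<\tau$ and $y\ne0$.* By symmetry, take $y>0$. The point $\pi$ is not a minimizer, because $\varphi$ is nondecreasing and so $h(\pi-\eta)-h(\pi)\le-y\sin\eta+O(\eta^2)$. It follows that $h$ is analytic and nonconstant on $(0,\pi)$.

Let $0\le\omega_1<\omega_2<\pi$ be the smallest and largest minimizers, and let $\omega_0$ be their midpoint. Put

$$\psi_\zeta(\omega)=\cos(\omega-\omega_0)+\zeta\sin(\omega-\omega_0).$$

Then $h+\lambda\psi_\zeta=h_{z'}$ for $z'=z-\lambda(e(\omega_0)+\zeta e'(\omega_0))$. Choose small $\eta,\zeta_0,\beta>0$ so that the following hold for $|\zeta|\le\zeta_0$: the function $\psi_\zeta$ is strictly concave on $[\omega_1,\omega_2]$, $\psi_\zeta'\ge\beta$ within $\eta$ of $\omega_1$, and $\psi_\zeta'\le-\beta$ within $\eta$ of $\omega_2$.

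By concavity, $h_{z'}$ has no minimizer in $(\omega_1,\omega_2)$ when $\lambda>0$. By compactness, for small $\lambda>0$ all its minimizers lie in the two *wells* $[\omega_1-\eta,\omega_1]\cap[0,\pi]$ and $[\omega_2,\omega_2+\eta]$.

Analyticity gives $h'>0$ just to the right of $\omega_2$, and $h''/h'\to+\infty$ as $\omega\downarrow\omega_2$. After shrinking $\eta$, the ratio $-h'/\psi_\zeta'$ therefore has positive derivative on $(\omega_2,\omega_2+\eta]$, and it vanishes at $\omega_2$. Since

$$h_{z'}'=-\psi'_\zeta\cdot\big(-h'/\psi_\zeta'-\lambda\big),$$

for small $\lambda$ the right well has a unique minimizer $\omega_+$. It is interior, and $h_{z'}''(\omega_+)>0$. If $\omega_1>0$, the same argument gives a minimizer $\omega_-$ of the left well with the same properties. If $\omega_1=0$, put $\omega_-=0$. In that case

$$h_{z'}(\omega)-h_{z'}(0)\ge\lambda\beta\omega\qquad\text{on }[0,\eta].\tag{10}$$

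The minimum over the right well minus the minimum over the left well is continuous in $\zeta$. It equals $2\lambda\zeta\sin\frac{\omega_2-\omega_1}2+o(\lambda)$. So for small $\lambda$ it vanishes at some $\zeta\in(-\zeta_0,\zeta_0)$. Call the resulting point $z_0$. It satisfies $y_0>0$ and $2|z_0|<\tau$, and $h_{z_0}$ has exactly the two minimizers $\omega_\pm$.

Near $z_0$ we have $f=\max(f_+,f_-)$, where $f_\pm$ is the negative of the local minimum near $\omega_\pm$. At an interior minimizer, the implicit function theorem gives

$$f_\pm(z_0+v)=f(z_0)+v\cdot e(\omega_\pm)+\frac{(v\cdot e'(\omega_\pm))^2}{2h_{z_0}''(\omega_\pm)}+O(|v|^3).$$

If $\omega_-=0$, then (10) shows that $f_-$ is given exactly by the first two terms. Now take

$$\bar\omega=\frac{\omega_++\omega_-}2,\qquad a=\cos\frac{\omega_+-\omega_-}2,\qquad b=\sin\frac{\omega_+-\omega_-}2,\qquad q_\pm=\frac{b^2}{2h_{z_0}''(\omega_\pm)},$$

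with $q_-=0$ if $\omega_-=0$. This proves (8).

*Case 2: the minimizer is unique whenever $2|z|<\tau$ and $y\ne0$.* We first show that $k_x(s)=\varphi(s)+2xs$ has a unique minimizer on $[0,1]$ whenever $2|x|<\tau$.

Suppose $s_1<s_2$ are both minimizers. Since $\varphi$ is analytic and not linear, some $s_3\in(s_1,s_2)$ is not a minimizer. By continuity, $s_3$ does not minimize (3) for any $z$ near $(x,0)$. For small $\eta>0$, all minimizers of $k_{x+\eta}$ are at most $s_1$, and all minimizers of $k_{x-\eta}$ are at least $s_2$. For sufficiently small $y>0$, the unique minimizer of (3) then moves continuously from one side of $s_3$ to the other along the segment $[x-\eta,x+\eta]\times\{y\}$. This is a contradiction.

The minimizer $s(x)$ of $k_x$ is thus unique and continuous. Since $\tau>\tau_*$, some $h_{(x,0)}$ with $2|x|<\tau$ has two minimizers, which forces $s(x)\in(0,1)$. Near this $x$ we have $\varphi'(s(x))=-2x$. So $s(\cdot)$ is injective there and covers an open interval, on which $\varphi''\ge0$.

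The zeros of $\varphi''$ are isolated, so we can choose a subinterval $\mathcal I$ on which $\varphi''>0$. For $s'\in\mathcal I$, the left side of (9) vanishes only at $s=s'$ and has positive second derivative there. Compactness gives (9). ∎

### 5.3 Main Result

**Theorem 12 (Hardness above the threshold).** *Let $\varphi$ be admissible, real-analytic on $(0,1)$ and not linear. Fix $\tau>\tau_*$ and a rational $\rho>0$. There is $c=c(\varphi,\tau)>0$ for which the following is NP-hard. Given a rational matrix $\Psi\succeq0$ with $\operatorname{spr}(\Psi)\le\tau\rho$, the projector $P_0=\operatorname{diag}(I_r,0)$ and a rational number $t'$, distinguish*

$$\min F_\Psi\le t'\qquad\text{from}\qquad\min F_\Psi\ge t'+c\rho r.$$

*This holds for $n=2r$. It also holds for any fixed rational ratio $r/n\in(0,1)$, with $c$ depending on the ratio.*

*Proof.* Take $D,B,t$ from Lemma 10, and let $r=N$ and $n=2N$. Note that $\operatorname{Tr}D$ and $\operatorname{Tr}D^2$ are constant multiples of $N$.

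*Case (A) of Lemma 11.* Put $q=(q_++q_-)/8$ and

$$A=b^{-1}\big(2qB-\tfrac12(q_+-q_-)D^2\big).$$

Define the pair $(X,Y)$ coordinatewise by

$$(X,Y)=z_0\,I+\delta\,e(\bar\omega)\,D+\delta^2e'(\bar\omega)\,A,$$

and let $\Psi$ be as in Proposition 3(i). For a small constant $\delta$, we have $Y\succeq0$ and $\operatorname{spr}(\Psi)\le2|z_0|+O(\delta)<\tau$.

By (4) and (8), $\min F_\Psi=c_0N-\delta^2\Theta+O(\delta^3N)$ for a constant $c_0$, where

$$\Theta=\max_{\{u_j\}}\sum_j\max_\pm\big(q_\pm(u_j^\top Du_j)^2\pm b\,u_j^\top Au_j\big).$$

Let $\Pi_\pm$ project onto the span of the vectors that receive the sign $\pm$. Then $J=\Pi_+-\Pi_-$ is an arbitrary symmetric orthogonal matrix. For fixed $J$, the best basis diagonalizes $\Pi_\pm D\Pi_\pm$, because $q_\pm\ge0$. Since

$$\|\Pi_\pm D\Pi_\pm\|_F^2=\tfrac12\operatorname{Tr}D^2\pm\tfrac12\langle D^2,J\rangle-\tfrac18\|[D,J]\|_F^2,$$

we obtain

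$$\Theta=\max_J\Big(\sum_\pm q_\pm\|\Pi_\pm D\Pi_\pm\|_F^2+b\langle A,J\rangle\Big)=4q\operatorname{Tr}D^2-q\min_JH(J).$$

Therefore, for a constant $c_1$,

$$\min F_\Psi=c_1N+q\delta^2\min_JH(J)+O(\delta^3N).\tag{11}$$

*Case (B) of Lemma 11.* Choose $s_0$ and $\eta>0$ so that $S_0=s_0I+\eta D$ has its eigenvalues in $\mathcal I$. Put $L=B\,(S_0(I-S_0))^{-1/2}$ and

$$\Psi_0=\begin{pmatrix}-\varphi'(S_0)&0\\0&0\end{pmatrix},\qquad\Psi_1=\begin{pmatrix}0&L^\top\\L&2D/\eta\end{pmatrix},\qquad\Psi=\Psi_0+\delta\Psi_1.$$

For a small constant $\delta$, we have $\operatorname{spr}(\Psi)<\tau$.

By the CS decomposition, every feasible projector is $P(S,W)=UU^\top$ with $U=((I-S)^{1/2};\,WS^{1/2})$. Here $0\preceq S\preceq I$, the matrix $W$ is orthogonal, and $\Phi=\operatorname{Tr}\varphi(S)$. For a constant $c_0$, Klein's expansion and (9) give

$$F_{\Psi_0}(P(S,W))-c_0N=\operatorname{Tr}\big(\varphi(S)-\varphi(S_0)-\varphi'(S_0)(S-S_0)\big)\ge c\|S-S_0\|_F^2.$$

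The middle expression vanishes at $S=S_0$. Apply Klein's expansion also to $|\sqrt s-\sqrt{s'}|\le|s-s'|/\sqrt{s'}$ and to its counterpart for $1-s$. This gives

$$\|P(S,W)-P(S_0,W)\|_F\le C\|S-S_0\|_F.$$

Allowing $S\ne S_0$ thus lowers $F_\Psi$ by at most $\max_{x\ge0}(C\delta\sqrt N\,x-cx^2)=O(\delta^2N)$. Finally,

$$\langle\Psi_1,P(S_0,W)\rangle=2\langle B,W\rangle+2\operatorname{Tr}(DWDW^\top)+\frac{2s_0}{\eta}\operatorname{Tr}D,$$

which is $-H(W)$ plus a constant multiple of $N$. Therefore, for a constant $c_1$,

$$\min F_\Psi=c_1N+\delta\min_WH(W)+O(\delta^2N).\tag{12}$$

*Conclusion.* Lemma 10 separates the two cases of (R1) by $cN$, whether $H$ is minimized over orthogonal or over symmetric orthogonal matrices. Fix $\delta$ so small that the error in (11) or (12) is at most one eighth of the resulting gap.

The matrix $\Psi$ is a combination of a fixed number of rational symmetric matrices of bounded norm. The coefficients are real constants depending only on $\varphi$ and $\tau$. Replace them, and the constants in the decision threshold, by fixed rational approximations. This changes all values by an arbitrarily small multiple of $N$ and keeps the spectrum in a fixed rational interval of length less than $\tau$. The reduction is now an ordinary polynomial-time algorithm.

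A shift makes $\Psi\succeq0$. Padding with $O(N)$ coordinates by Proposition 2 gives any fixed ratio $r/n$. ∎

Since $\varphi$ can be approximated uniformly by a fixed polynomial, objective values can be evaluated to any fixed multiple of $\rho r$. So finding a nearly optimal subspace is NP-hard as well.

**Corollary 13 (Dichotomy).** *Let $\varphi$ be admissible and real-analytic on $(0,1)$.*

1. *If $\varphi$ is linear, one eigendecomposition solves (2) for every $\Psi$ and $\rho$.*
2. *Otherwise, consider the instances with $\operatorname{spr}(\Psi)\le\tau\rho$. If $\tau\le\tau_*$, then for every $\delta>0$ Algorithm 1 reaches additive error $\delta\rho r$ in a number of iterations polynomial in $1/\delta$ and independent of $n$ and $r$. If $\tau>\tau_*$, then reaching this error is NP-hard for some $\delta>0$.*

*Proof.* If $\varphi(s)=cs$, then $\Phi(P)=c(r-\langle P_0,P\rangle)$. So a leading eigenspace of $\Psi+c\rho P_0$ is optimal.

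In part 2, the case $\tau_*=0=\tau$ is trivial. For $\tau\le\tau_*$ with $\tau_*>0$, run Algorithm 1 on $(1-\varepsilon)\Psi$ from $P^0=P_0$. The initial gap is at most $\tau_*r$, and the rescaling adds at most $\varepsilon\tau_*r$ to the final gap. Take $\varepsilon=\min\{1,\delta/(2\tau_*)\}$ and apply Theorem 8. The last claim follows from Theorem 12. ∎

## 6 Thresholds of Standard Proximal Terms

For convex profiles, the threshold has a closed form.

**Proposition 14.** *If $\varphi$ is admissible and strictly convex, then $\tau_*=\varphi'(0+)$.*

*Proof.* For $y>0$, the function (3) is strictly convex in $s$, so the minimizer is unique. The case $y<0$ is symmetric. For $y=0$ and $2|x|<\varphi'(0+)$, the only minimizer is $\omega=0$. If $y=0$ and $-2x$ is slightly larger than $\varphi'(0+)$, the minimizing $s$ lies in $(0,1)$. This gives two minimizers $\pm\omega$. ∎

The trace in (1) depends only on the range of $U$. Minimizing $\|U-U_0\|_F^2$ over the orthonormal bases of that range gives $\sum_i2(1-\cos\theta_i)$, so the Euclidean term is covered. The table lists several cases.

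| Proximal term | $\varphi(s)$ | Hardness begins when $\operatorname{spr}(\Psi)/\rho$ exceeds |
|---|---|---|
| $\Vert UU^\top-U_0U_0^\top\Vert_F^2$ (tenPAM) | $2s$ | never |
| $\Vert U-U_0\Vert_F^2$ (Euclidean) | $2-2\sqrt{1-s}$ | $1$ |
| $\sum_i\theta_i^2$ (geodesic) | $\arcsin^2\sqrt s$ | $1$ |
| $\sum_i\sin^p\theta_i$, $p>2$ | $s^{p/2}$ | $0$ |
| $\sum_i(\sin^2\theta_i-a\sin^4\theta_i)$, $0<a\le\frac12$ | $s-as^2$ | $1-a$ |

The three middle rows follow from Proposition 14. In the last row, $h_z$ equals, up to a constant,

$$-\Big(x+\frac{1-a}2\Big)\cos\omega-y\sin\omega+\frac a4\sin^2\omega.$$

If $2|z|<1-a$, every minimizer has $\cos\omega\ge0$. On that half-circle the function is strictly convex in $\sin\omega$, so the minimizer is unique. Together with $\tau_*\le\varphi(1)$, this gives $\tau_*=1-a$. Thus an arbitrarily small quartic correction to the projector term already destroys tractability at small $\rho$.

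In tenPAM, $\Psi=AA^\top$, where $A$ is an unfolding of the current background estimate compressed by the other two factors. Every positive semidefinite matrix whose rank is at most the product of the other two ranks arises in this way. Theorem 12 also covers the ratio $r/n=0.8$ used by Shen et al. (2022). So the Euclidean update that they avoided is NP-hard to approximate in the worst case as soon as $\operatorname{spr}(\Psi)/\rho$ is allowed to exceed one by a fixed amount.

## 7 Conclusion

For admissible proximal terms that are analytic on $(0,1)$ and not linear, a problem about lines in the plane determines the complexity of the subspace update in every dimension. Below the planar uniqueness threshold, planar majorization finds the global solution at a dimension-free linear rate. Above it, approximation is NP-hard. Only the multiples of the projector term escape this transition, which justifies the design of tenPAM.

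The hardness result is a worst-case statement in which the rank grows with the dimension, and it concerns a single update rather than the whole alternating scheme. Hardness for non-analytic profiles is not established here. Distances that are not sums over the principal angles, such as the largest angle, are also not covered.
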